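# A note on almost sure convergence of the Cramér–Karhunen–Loève expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cramér–Karhunen–Loève expansion of a weakly stationary Hilbert-valued time series converges in mean square as the number of harmonic principal components grows. We ask whether it converges almost surely, as the ordinary Karhunen–Loève expansion always does. It need not, even for a first-order autoregression with i.i.d. square integrable innovations and an arbitrarily small autoregressive operator. A positive non-increasing bound $a_j$ on the variances of the components guarantees almost sure convergence if and only if $\sum_j a_j\log^2 j<\infty$, and the criterion is the same for bounded ergodic series. For linear processes with square summable coefficients and i.i.d. innovations, we prove that no condition on the eigenvalues is needed once $\mathbb E\|\varepsilon_0\|^2\log^2(e+\|\varepsilon_0\|)<\infty$. The exponent of the logarithm cannot be lowered. The convergence result includes long-memory linear processes and extends to $L^r$-$m$-approximable series with $r>2$.

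*Keywords:* functional time series, spectral analysis, orthogonal series.

*Mathematics Subject Classification.* Primary: 60G10; Secondary: 60F15, 62M15.

## 1. Introduction

Dimension reduction for a random function $X$ usually starts from its Karhunen–Loève expansion. The partial sums are projections of $X$ onto increasing subspaces. Each new component therefore reduces the error of the curve that was actually observed, and this error tends to zero with probability one.

For serially dependent functions, the optimal reduction is carried out in the frequency domain. Following the multivariate theory of Brillinger (1981), Panaretos and Tavakoli (2013) and Hörmann, Kidziński and Hallin (2015) projected each frequency component onto the leading eigenfunctions of the spectral density operator. This gives the approximations
$$X_t^{(p)}=\int_{-\pi}^{\pi}e^{it\omega}\Big(\sum_{j\le p}\phi_j^\omega\otimes\phi_j^\omega\Big)\,dZ_\omega .\tag{1.1}$$
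Van Delft and Eichler (2020) used a functional Herglotz theorem to extend the construction to long memory and to spectral measures with finitely many jumps. Durand and Roueff (2021) treated arbitrary spectral measures. In these works, $X_t^{(p)}$ converges to $X_t$ in mean square. However, $X_t^{(p)}$ depends on the whole series and is not a projection of the curve $X_t$. It is thus unclear whether a given curve is recovered as $p\to\infty$. We are not aware of earlier work on this question.

The terms of the expansion are orthogonal. If $\lambda_j$ denotes their variances, the Menshov–Rademacher theorem gives convergence when $\sum\lambda_j\log^2j<\infty$. Tandori (1957) showed that this condition is exact for general orthogonal series with monotone coefficients. Those counterexamples do not apply here, since the terms in (1.1) are rank-one filters of a single stationary series and their order is dictated by its spectrum. Our first result is that the condition is nevertheless exact, already for autoregressions that are arbitrarily close to white noise. The noise can be taken i.i.d., or it can be taken bounded and ergodic.

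Our second result shows that the noise cannot be both i.i.d. and bounded. For linear processes with i.i.d. innovations and square summable coefficients, a moment of order $x^2\log^2x$ replaces the eigenvalue condition altogether. Moments of order $x^2\log^\gamma x$ for all $\gamma<2$ do not suffice.

The counterexamples are related to divergent rearrangements of Fourier series, a subject going back to Kolmogorov (see Kashin and Saakyan, 1989, and Körner, 1996, for rearrangement by size). The closest construction known to us is that of Karagulyan (2020), who builds on Demeter (2010) and orders the frequencies in the plane by direction. We order frequencies by slope over a finite field or matrix algebra. This produces large partial sums on a fixed proportion of the time points, which is what an almost sure statement requires.

The note is organized as follows. Section 2 fixes the notation. Section 3 gives the eigenvalue criterion and Section 4 the moment condition. Two lemmas on exponential sums and a maximal inequality are proved in the Appendix.

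## 2. Notation and preliminaries

### 2.1. The function space

Let $H$ be a separable, infinite-dimensional complex Hilbert space. The operator, trace and Hilbert–Schmidt norms are written $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The standard basis of $\mathbb C^M$ is $(u_k)$, and $\mathrm e(x)=e^{2\pi ix}$. The letter $C$ denotes absolute constants. For a random element $Y$ of a Hilbert space, put
$$\|Y\|_\Phi=\inf\{c>0:\mathbb E\,\Phi(\|Y\|/c)\le1\},\qquad \Phi(x)=x^2\log^2(e+x^2).$$
Both $\Phi(x)$ and $\Phi(\sqrt x)$ are convex. The norm $\|Y\|_\Phi$ is finite exactly when $\mathbb E\|Y\|^2\log^2(e+\|Y\|)<\infty$.

### 2.2. Functional time series and their harmonic components

All series have mean zero. A weakly stationary series has a Cramér representation $X_t=\int e^{it\omega}dZ_\omega$. Its spectral measure has a density with respect to a dominating scalar measure $\mu$, with a measurable eigendecomposition
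$$\mathcal F_\omega=\sum_j\nu_j^\omega\,\phi_j^\omega\otimes\phi_j^\omega,\qquad \nu_1^\omega\ge\nu_2^\omega\ge\cdots$$
(Durand and Roueff, 2021, Section 4.3). Our results hold for every measurable way of breaking ties.

For a bounded measurable Hilbert–Schmidt-valued function $U$, write $(UX)_t=\int e^{it\omega}U(\omega)\,dZ_\omega$. Then
$$\mathbb E\|(UX)_t\|^2=\int\|U(\omega)\mathcal F_\omega^{1/2}\|_2^2\,d\mu(\omega).\tag{2.1}$$
With $P_p(\omega)=\sum_{j\le p}\phi_j^\omega\otimes\phi_j^\omega$, we have $X^{(p)}=P_pX$. The increments $X_t^{(j)}-X_t^{(j-1)}$ are orthogonal, with variances $\lambda_j=\int\nu_j^\omega\,d\mu(\omega)$, and $\mathbb E\|X_t-X_t^{(p)}\|^2=\sum_{j>p}\lambda_j$.

Let $\check U(s)=(2\pi)^{-1}\int U(\omega)e^{is\omega}d\omega$. The Fejér means of $U$ converge boundedly almost everywhere. Hence, if the spectral measure is absolutely continuous, (2.1) gives
$$(UX)_t=\lim_{L\to\infty}\sum_{|s|<L}\Big(1-\frac{|s|}L\Big)\check U(s)X_{t-s}\quad\text{in mean square}.\tag{2.2}$$
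For white noise, the series $\sum_s\check U(s)X_{t-s}$ itself converges in mean square.

A *Bernoulli shift* is a series $X_t=F(\eta_t,\eta_{t-1},\dots)$ with $(\eta_t)$ i.i.d. It is strictly stationary and ergodic. If it is square integrable, its spectral measure is absolutely continuous.

## 3. Conditions on the eigenvalues

We first recall the classical inequality for orthogonal series.

**Theorem 3.1 (Menshov–Rademacher).** *If $Y_1,\dots,Y_N$ are orthogonal in $L^2(\Omega;H)$, then*
$$\mathbb E\max_{p\le N}\Big\|\sum_{j\le p}Y_j\Big\|^2\le(2+\log_2N)^2\sum_j\mathbb E\|Y_j\|^2 .$$

The scalar proof applies unchanged: split $\{1,\dots,p\}$ into dyadic intervals of distinct lengths and use the Cauchy–Schwarz inequality. The aim of this section is to show that the logarithm cannot be avoided for stationary solutions of
$$X_t=\rho X_{t-1}+\varepsilon_t .\tag{3.1}$$

**Theorem 3.2 (Eigenvalue criterion).**

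(i) *If $X$ is weakly stationary and $\sum_j\lambda_j\log^2j<\infty$, then $X_t^{(p)}\to X_t$ almost surely.*

(ii) *Let $a_1\ge a_2\ge\dots>0$ satisfy $\sum_ja_j\log^2j=\infty$, and let $0<\theta<1$. There are an operator $\rho$ with $\|\rho\|_1\le\theta$ and a white noise $\varepsilon$ such that the solution of (3.1) satisfies $\lambda_j\le a_j$ for all $j$ and*
$$\sup_p\|X_t^{(p)}\|=\infty\quad\text{for all } t,\ \text{almost surely}.\tag{3.2}$$
*The noise can be chosen i.i.d. Alternatively, it can be chosen so that $X$ is a bounded Bernoulli shift.*

### 3.1. From white noise to an autoregression

A *flag* on $\mathbb C^M$ is a family of measurable orthogonal projections $T_1(\omega)\le\dots\le T_M(\omega)$, where $T_j(\omega)$ has rank $j$. For a white noise $W$ in $\mathbb C^M$, put
$$\mathfrak m(T,W)=\max_j\|(T_jW)_0\|.$$
When the covariance of $W$ is a multiple of the identity, a small perturbation turns any flag into approximate eigenprojections. This reduces our problem to finite dimension.

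**Proposition 3.3.** *Let $T^n$ be flags on $\mathbb C^{M_n}$, and let $W^n$ be independent, strictly stationary white noises with covariances $v_nI$. Suppose that $v_n$ is strictly decreasing, that $\sum M_nv_n<\infty$, and that*
$$\sum_n\mathbb P\big(\mathfrak m(T^n,W^n)\ge R_n\big)=\infty\quad\text{for some }R_n\to\infty.$$
*Let $0<\theta<1$ and $m_n=\sum_{i<n}M_i$. Then there are $\rho$ with $\|\rho\|_1\le\theta$ and matrices $S_n$ with $\|S_n\|\le2$ such that the solution of (3.1) with $\varepsilon_t=\bigoplus_nS_nW_t^n$ satisfies (3.2), and $\lambda_j\le2v_n$ for $m_n<j\le m_n+M_n$.*

*Proof.* Fix $n$ and drop it from the notation. The matrix $\Gamma(\omega)=\sum_jT_j(\omega)$ has eigenvalues $M,\dots,1$, and $T_j$ projects onto its first $j$ eigenvectors. Write its Fejér mean of degree $L$ as $\Gamma_L=B+B^*$, with $B(\omega)=\sum_{h=0}^LB_he^{-ih\omega}$. For $\eta>0$ with $\eta\sum_h\|B_h\|\le1/2$, let $Y$ be the causal stationary solution of
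$$Y_t-\eta\sum_{h=0}^LB_hY_{t-h}=W_t .$$
Its spectral density is $\frac v{2\pi}(I+\eta\Gamma_L+O(\eta^2))$, uniformly in $\omega$ for fixed $L$.

Let $\Pi_j$ project onto the first $j$ eigenvectors of this density. They are eigenvectors of $\Gamma_L+O(\eta)$, and the eigenvalues of $\Gamma$ are one apart. Hence $\|\Pi_j-T_j\|\le C\|\Gamma_L-\Gamma\|+O(\eta)$, however ties are broken. By (2.1), for large $L$ and all sufficiently small $\eta$,
$$\sum_{j\le M}\mathbb E\|(\Pi_jY)_0-(T_jW)_0\|^2\le2^{-n}.\tag{3.3}$$

Now stack the lags, setting $\widetilde Y_t=(Y_t,\delta Y_{t-1},\dots,\delta^{L-1}Y_{t-L+1})$. Then
$$\widetilde Y_t=\rho_n\widetilde Y_{t-1}+S_nW_t,\qquad S_nW_t=\big((I-\eta B_0)^{-1}W_t,0,\dots,0\big).$$
Here $\rho_n$ has subdiagonal blocks $\delta I$ and first block row $\eta\delta^{1-h}(I-\eta B_0)^{-1}B_h$, $1\le h\le L$. The transfer function from $Y$ to $\widetilde Y$ is a constant multiple of an isometry. Stacking therefore multiplies the nonzero eigenvalues by $\sum_{h<L}\delta^{2h}$, and the first entry of $\widetilde Y_0^{(j)}$ is $(\Pi_jY)_0$.

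Choose $\delta$ and then $\eta$ so small that $\|\rho_n\|_1\le\theta2^{-n}$, and that $2\pi$ times the nonzero eigenvalues lie in a prescribed interval around $v_n$. We take these intervals pairwise disjoint and contained in $(0,2v_n)$.

Put $X=\bigoplus_n\widetilde Y^n$ and $\rho=\bigoplus_n\rho_n$, identifying the direct sum with $H$. At every frequency, block $n$ supplies the eigenvalues with indices $m_n+1,\dots,m_n+M_n$. This gives the bound on $\lambda_j$, and
$$\|X_0^{(m_n+j)}\|\ge\|(\Pi^n_jY^n)_0\|.$$
The errors in (3.3) tend to zero almost surely. By the second Borel–Cantelli lemma, $\mathfrak m(T^n,W^n)\ge R_n$ infinitely often. This proves (3.2) for $t=0$, and stationarity gives it for all $t$. ∎

Our i.i.d. examples use *spike noise*
$$W_t=\sigma\beta_t\zeta_tu_{K_t}.\tag{3.4}$$
Here $\beta_t$ is Bernoulli with parameter $r$, $\zeta_t$ is uniform on the unit circle, $K_t$ is uniform on $\{1,\dots,M\}$, and all these variables are independent. The covariance is $(\sigma^2r/M)I$.

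**Lemma 3.4.** *Let $\mathcal G$ be a finite set of pairs $(t,k)$ such that $\max_j\|\check T_j(t)u_k\|\ge\delta$. Then the noise (3.4) satisfies*
$$\mathbb P\big(\mathfrak m(T,W)\ge\sigma\delta\big)\ge\tfrac12\big(1-e^{-r|\mathcal G|/M}\big).$$

*Proof.* The events $\{\beta_{-t}=1,\ (t,K_{-t})\in\mathcal G\}$ are independent, and their probabilities sum to $r|\mathcal G|/M$. Condition on all $\beta$'s and $K$'s, and suppose that the event with index $t$ occurs. For a suitable $j$, we have $(T_jW)_0=y+\zeta_{-t}x$, where $\|x\|\ge\sigma\delta$ and $y$ is independent of $\zeta_{-t}$. One of $\|y\pm\zeta_{-t}x\|$ is at least $\|x\|$, so the claim follows by symmetry. ∎

### 3.2. A flag with large partial sums

The next lemma is proved in Appendix A1. The number $Q$ of frequencies is very large compared with $N$. This does no harm, because the dimension of the flag will depend on $N$ only.

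**Lemma 3.5.** *For every sufficiently large $N$ there are an integer $Q$, sets $\Lambda_1\subset\dots\subset\Lambda_N\subset\mathbb Z_Q$ and unimodular numbers $(c_n)_{n\in\mathbb Z_Q}$ with the following properties.*

(i) *The function $f(t)=Q^{-1/2}\sum_nc_n\mathrm e(nt/Q)$ has modulus one.*

(ii) *For each $\alpha\in\{0,1\}$, the functions $g_p^\alpha(t)=Q^{-1/2}\sum_{n\in\Lambda_p}c_n^\alpha\,\mathrm e(nt/Q)$ satisfy $\max_p|g_p^\alpha(t)|\ge\frac1{20}\log N$ for at least $Q/40$ values of $t\in\mathbb Z_Q$.*

**Proposition 3.6.** *Let $N$ be sufficiently large and $M=2N$. There is a flag $T$ on $\mathbb C^M$ such that, for all $A>0$ and $0<\varrho\le1$, some white noise $W$ with covariance $(A^2\varrho/M)I$ satisfies*
$$\mathbb P\big(\mathfrak m(T,W)\ge\tfrac1{40}A\log N\big)\ge\varrho/320.\tag{3.5}$$
*One can take $W$ to be i.i.d., or to be a Bernoulli shift with $\|W_t\|\le A$.*

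*Proof.* Let $E_p$ be the union of the arcs of length $2\pi/Q$ centred at $2\pi n/Q$, $n\in\Lambda_p$. Put $\kappa(\omega)=\#\{p\le N:\omega\notin E_p\}$. At frequency $\omega$, give $u_k$ the position $k+\kappa(\omega)$, reduced modulo $M$ to $\{1,\dots,M\}$. Let $T_j(\omega)$ project onto the vectors in the first $j$ positions. Since $\omega\in E_p$ exactly when $\kappa(\omega)<p$,
$$T_{k+p-1}(\omega)u_k=1_{E_p}(\omega)u_k,\qquad 1\le k,p\le N.\tag{3.6}$$

*The i.i.d. case.* For $|t|\le Q/2$,
$$|\check 1_{E_p}(t)|=\frac{\sin(\pi t/Q)}{\pi t}\,Q^{1/2}|g_p^0(t)|\ge\tfrac12Q^{-1/2}|g_p^0(t)|.$$
Lemma 3.4 thus applies with $\delta=\frac1{40}Q^{-1/2}\log N$ and $|\mathcal G|\ge NQ/40$. Taking $\sigma=AQ^{1/2}$ and $r=\varrho/Q$ gives (3.5).

*The bounded case.* Consider first
$$V_t=A\beta\zeta f(t+U)e^{i\vartheta t}u_K .$$
Here $\beta,\zeta,K$ are as in (3.4) with $r=\varrho$, $U$ is uniform on $\mathbb Z_Q$, and $\vartheta$ is uniform on $(-\pi/Q,\pi/Q)$, all independent. The series $V$ is strictly stationary. It is white with the required covariance: $\mathbb Ef(U+h)\overline{f(U)}=0$ unless $Q$ divides $h$, and $\mathbb Ee^{i\vartheta h}=0$ at the nonzero multiples of $Q$.

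Each path of $V$ is a sum of oscillations at the frequencies $2\pi n/Q+\vartheta$, near which the flag is constant. By (2.2), Fejér's theorem and (3.6),
$$(T_{K+p-1}V)_0=A\beta\zeta\,g_p^1(U)u_K\quad\text{on }\{K\le N\}.$$
Hence $\mathfrak m(T,V)\ge\frac1{20}A\log N$ with probability at least $\varrho/80$.

To obtain a Bernoulli shift, take independent copies $V^s$ of $V$, $s\in\mathbb Z$, and mark each integer independently with probability $\epsilon$. Put $W_t=V^s_{t-s}$, where $s$ is the last mark not exceeding $t$. This series is white, bounded by $A$, and has the covariance of $V$.

Truncating the filters $T_j$ at lag $L$ changes $(T_jV)_0$ and $(T_jW)_0$ by amounts that tend to zero in mean square, uniformly in $\epsilon$. Given that $(-L,L]$ contains no mark, $(W_t)_{|t|\le L}$ has the law of $(V_t)_{|t|\le L}$. Taking $L$ large and then $\epsilon$ small yields (3.5). ∎

*Proof of Theorem 3.2.* (i) The assumption gives $\sum_k\mathbb E\|X_t-X_t^{(2^k)}\|^2<\infty$. By Theorem 3.1, it also gives
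$$\sum_k\mathbb E\max_{2^k<p\le2^{k+1}}\|X_t^{(p)}-X_t^{(2^k)}\|^2<\infty.$$
Almost sure convergence follows.

(ii) For $n\ge n_0$, with $n_0$ large, put $N_n=2^n$, $M_n=2^{n+1}$ and
$$v_n=\tfrac14\big(1+\tfrac1n\big)\min\{a_{2^{n+3}},\,2^{-n}n^{-2}\},\qquad z_n=2^nn^2v_n\le\tfrac12 .$$
The sequence $v_n$ decreases strictly and $\sum M_nv_n<\infty$. Cauchy condensation shows that $\sum z_n=\infty$. Define
$$R_n=\Big(1+\sum_{n_0\le i\le n}z_i\Big)^{1/4},\qquad A_n=\frac{40R_n}{\log N_n},\qquad \varrho_n=\frac{M_nv_n}{A_n^2}=\frac{(\log 2)^2}{800}\,\frac{z_n}{R_n^2}.$$
Then $R_n\to\infty$ and $\varrho_n\le1$. Moreover $\sum\varrho_n=\infty$, because $\sum_{i\le n}z_i/R_i^2\ge(R_n^4-1)/R_n^2$.

Apply Proposition 3.3 to independent noises from Proposition 3.6. The indices $j$ in block $n$ are smaller than $2^{n+2}$, so $\lambda_j\le2v_n\le a_j$. If the $W^n$ are i.i.d., so is $\varepsilon$. In the other case $X$ is a Bernoulli shift, and $R_n\le n^{1/4}$ gives $\|\varepsilon_t\|^2\le4\sum A_n^2<\infty$. Since $\|\rho\|<1$, the series $X$ is bounded. ∎

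**Remark 3.7 (Real-valued series).** The laws of these examples are invariant under multiplication by unimodular constants. Regard $X$ as a series in the underlying real Hilbert space. Its complexification is unitarily equivalent to $2^{-1/2}(X,\overline X)$, whose two parts are uncorrelated, so the eigenvalues are $\nu_j^{\omega}/2$ and $\nu_j^{-\omega}/2$.

Within a block, the $j$th eigenvalue is proportional to $1+\eta(M+1-j)$ up to an error $\eta/4$, outside a symmetric set of frequencies whose measure can be made arbitrarily small. Off this set, the first $2j$ eigenvalues consist of $j$ from each part. The proof of Proposition 3.3 therefore gives (3.2) for the real series as well. The index $2^{n+3}$ above allows for the doubling.

## 4. Conditions on the moments

The i.i.d. noise in Section 3 has rare and very large values. We now show that some such feature is unavoidable. For a Bernoulli shift, write $X_t^{[m]}=\mathbb E(X_t\mid\eta_t,\dots,\eta_{t-m+1})$.

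**Theorem 4.1 (Moment condition).** *We have $X_t^{(p)}\to X_t$ almost surely and $\mathbb E\sup_p\|X_t^{(p)}\|<\infty$ in each of the following cases.*

(i) *$X_t=\sum_{k\in\mathbb Z}\Psi_k\varepsilon_{t-k}$, where $\sum_k\|\Psi_k\|^2<\infty$ and the $\varepsilon_t$ are i.i.d. with mean zero and*
$$\mathbb E\|\varepsilon_0\|^2\log^2(e+\|\varepsilon_0\|)<\infty.$$

(ii) *$X$ is a Bernoulli shift with $\|X_0\|_\Phi<\infty$ and $\sum_k2^{k/2}\|X_0-X_0^{[2^k]}\|_\Phi<\infty$.*

Case (ii) contains every series that is $L^r$-$m$-approximable for some $r>2$, in the sense of Hörmann and Kokoszka (2010). Indeed, the $L^r$ norms $d_m$ of $X_0-X_0^{[m]}$ are then summable, and $d_{m'}\le2d_m$ for $m'\ge m$. Hence $\sum_k2^kd_{2^k}<\infty$.

The main step is the following maximal inequality, proved in Appendix A2.

**Proposition 4.2.** *Let $\mathbf P_1\le\mathbf P_2\le\cdots$ be orthogonal projections on $\ell^2(\mathbb Z;H)$. Let $w_s$ be independent copies of a mean zero random element $w$ of this space with $\|w\|_\Phi<\infty$, and let $t_s$ be distinct integers. Then $\Xi_p=\sum_s(\mathbf P_pw_s)(t_s)$ satisfies*
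$$\mathbb E\sup_p\|\Xi_p\|\le C\|w\|_\Phi,\qquad \lim_{k\to\infty}\mathbb E\sup_{p\ge k}\|\Xi_p-\Xi_k\|=0 .$$

*Proof of Theorem 4.1.* It suffices to take $t=0$. Let $\mathbf P_p$ be the Fourier multiplier on $\ell^2(\mathbb Z;H)$ with symbol $P_p(\omega)$.

(i) Put $w_s=(\Psi_k\varepsilon_s)_{k\in\mathbb Z}$. Then $\|w_s\|_\Phi<\infty$ and $X_t=\sum_sw_s(t-s)$, and $X$ has a spectral density. The identity
$$X_0^{(p)}=\sum_s(\mathbf P_pw_s)(-s)$$
holds when $P_p$ is replaced on both sides by a Fejér mean. It passes to the limit by (2.2) and the orthogonality of the summands. By Proposition 4.2, $X_0^{(p)}$ is almost surely a Cauchy sequence and has an integrable supremum. Its limit is the mean square limit $X_0$.

(ii) Write $X=\sum_{k\ge0}D^k$, with $D^0=X^{[1]}$ and $D^k=X^{[2^k]}-X^{[2^{k-1}]}$. By (2.1) and (2.2), $X_0^{(p)}=\sum_k(P_pD^k)_0$.

Cut $D^k$ into consecutive segments of length $2^k$ and translate each to the origin. The even-numbered segments are i.i.d. elements $w_s$ of $\ell^2(\mathbb Z;H)$, and so are the odd-numbered ones. Convexity of $\Phi(\sqrt x)$ gives $\|w_s\|_\Phi\le2^{k/2}\|D_0^k\|_\Phi$. As in (i), $(P_pD^k)_0$ is the sum of two series of the form in Proposition 4.2. It therefore converges almost surely as $p\to\infty$, and
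$$\mathbb E\sup_p\|(P_pD^k)_0\|\le C2^{k/2}\|D_0^k\|_\Phi .$$
These bounds are summable. The series over $k$ thus converges uniformly in $p$ almost surely, which proves the claim. ∎

**Remark 4.3 (Long memory and jumps).** Case (i) includes the fractionally integrated processes considered by van Delft and Eichler (2020), when the noise is i.i.d. and satisfies the moment condition. Finitely many jumps in the spectral measure may also be added. Each jump contributes the ordinary Karhunen–Loève expansion of the corresponding jump of $Z$, which converges almost surely.

To see that the exponent in Theorem 4.1 is optimal, we need large partial sums from far fewer frequencies than in Lemma 3.5. In return, we may now use any finite abelian group.

**Lemma 4.4.** *For every sufficiently large $n$ there is a finite abelian group $G$ with $\log|G|\le Cn\log^3n$, and an enumeration $\chi_1,\chi_2,\dots$ of its characters, such that*
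$$\max_j\Big|\sum_{i\le j}\chi_i(x)\Big|\ge\frac n{25}|G|^{1/2}$$
*for at least $|G|/24$ points $x\in G$. The order $|G|$ can be taken non-decreasing in $n$.*

The proof is given in Appendix A2.

**Theorem 4.5 (Optimality of the exponent).** *For $0<\theta<1$ there is an autoregression (3.1) with $\|\rho\|_1\le\theta$ and i.i.d. noise such that (3.2) holds, although*
$$\mathbb E\|\varepsilon_0\|^2\log^\gamma(e+\|\varepsilon_0\|)<\infty\quad\text{for every }\gamma<2 .$$

*Proof.* Take $G=\{x_1,\dots,x_M\}$ from Lemma 4.4 and define
$$T_j(\omega)_{ab}=e^{-i(a-b)\omega}\,\frac1M\sum_{l\le j}\chi_l(x_a-x_b).$$
This is a flag, since it is a constant flag conjugated by a diagonal unitary matrix. Moreover,
$$\|\check T_j(a-b)u_b\|=\frac1M\Big|\sum_{l\le j}\chi_l(x_a-x_b)\Big|.$$
Lemma 3.4 applies with $\delta=n/(25\sqrt M)$ and $|\mathcal G|\ge M^2/24$.

For large $k$, take $n=2^k$, $A=25k/n$, $\sigma=A\sqrt M$ and $r=1/M$. The resulting noise $W^k$ satisfies $\mathfrak m(T^k,W^k)\ge k$ with probability at least $\frac12(1-e^{-1/24})$. Its total variance $A^2$ is summable in $k$, and $A^2/M$ decreases strictly. Proposition 3.3 now gives (3.2).

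Let $Y_k=\|W_0^k\|^2$, $Y=\sum_kY_k$ and $0<\gamma<2$. Since $Y_k\le A^2M$,
$$\sum_k\mathbb EY_k\log^\gamma(e+Y_k)\le C\sum_kk^24^{-k}(2^kk^3)^\gamma<\infty .$$
Independence and the inequality $\log(e+a+b)\le\log(e+a)+\log(e+b)$ give
$$\mathbb EY\log^\gamma(e+Y)\le2\sum_k\mathbb EY_k\log^\gamma(e+Y_k)+2\,\mathbb EY\;\mathbb E\log^\gamma(e+Y)<\infty .$$
Finally, $\|\varepsilon_0\|^2\le4Y$. ∎

**Remark 4.6.** This example is $L^2$-$m$-approximable, so the restriction $r>2$ following Theorem 4.1 is needed. Replacing its noise by i.i.d. Gaussian noise with the same covariance preserves the spectral measure and, by Theorem 4.1, restores convergence. Almost sure convergence is therefore not determined by the second order structure. Theorem 4.5 concerns the exponent only: we do not prove that every weight of order $o(\log^2x)$ is insufficient.

## A1. Proof of Lemma 3.5

The choice of the prime follows an idea of Paley (1932) for producing large character sums. By Dirichlet's theorem there is a prime $q\equiv-1\pmod{8\,N!}$. By quadratic reciprocity, the set $\mathcal R$ of nonzero squares modulo $q$ contains $1,\dots,N$ and none of $-1,\dots,-N$.

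Let $Q=q^2$ and write $n=s+qb$ with $0\le s,b<q$. Let $\bar s$ be the inverse of $s$ modulo $q$, with $\bar0=0$. Define the slope $d(n)\in\{0,\dots,q-1\}$ by $d(n)\equiv b\bar s$, and put
$$c_n=\mathrm e(d(n)/q),\qquad D_p=\lceil pq/N\rceil,\qquad \Lambda_p=\{n:s\in\mathcal R,\ d(n)<D_p\}.$$
For $t=x+qy$ with $0\le x,y<q$,
$$\mathrm e(nt/Q)=\mathrm e(sx/Q)\,\mathrm e(sy/q)\,\mathrm e(bx/q).$$
In $f(t)$, the sum over $b$ vanishes unless $\bar s\equiv-x$. Exactly one $s$ has this property, which proves (i).

For (ii), fix $1\le x\le q/16$ and put $c\equiv y\bar x$. Then $c$ runs over all residues as $y$ does. For $s\in\mathcal R$, let $\tau\in(-q/2,q/2)$ represent $sx+\alpha$, and put $z_\tau=\mathrm e(sx/Q)$. The set $\mathcal S$ of these $\tau$ contains one of $\pm\{2,\dots,N-1\}$ and is disjoint from the other. Since $sy\equiv(\tau-\alpha)c$,
$$\mathrm e(\alpha c/q)\,g_p^\alpha(t)=\sum_{\tau\in\mathcal S}z_\tau\mathrm e(\tau c/q)\,\frac1q\sum_{0\le d<D_p}\mathrm e(\tau d/q).$$
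Summing the geometric series and bounding the term $\tau=0$ by one, we obtain
$$|g_p^\alpha(t)|\ge|h(c+D_p)|-|h(c)|-1,\tag{A1.1}$$
where
$$h(v)=\sum_{\tau\in\mathcal S\setminus\{0\}}z_\tau k_\tau\,\mathrm e(\tau v/q),\qquad k_\tau=\frac{e^{-i\pi\tau/q}}{2iq\sin(\pi\tau/q)}.$$
Note that $(2\pi|\tau|)^{-1}\le|k_\tau|\le(4|\tau|)^{-1}$.

For each $c$, choose $p$ such that $c+D_p\equiv v(c)$ with $|v(c)|\le q/N$. The map $c\mapsto v(c)$ is at most $N$-to-one. Let $h_\infty$ be the part of $h$ with $|\tau|\ge N$. Parseval's identity gives
$$\sum_c|h(c)|^2\le\frac q4,\qquad \sum_c|h_\infty(v(c))|^2\le Nq\sum_{|\tau|\ge N}\frac1{16\tau^2}\le\frac q4 .$$
For at least half of all $c$, therefore, both $|h(c)|$ and $|h_\infty(v(c))|$ are at most one.

It remains to estimate the terms of $h(v(c))$ with $|\tau|<N$. Those with $|\tau|=1$ or $|\tau|>N/16$ contribute $O(1)$. The others have $\tau$ of a single sign. For them, the factors $z_\tau$, $\mathrm e(\tau v(c)/q)$ and $e^{-i\pi\tau/q}$ have arguments of size at most $\pi/8$, $\pi/8$ and $\pi/16$. All these terms thus lie within an angle $\pi/3$ of a common direction, and their sum has modulus at least
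$$\frac12\sum_{2\le\tau\le N/16}\frac1{2\pi\tau}=\frac{\log N}{4\pi}-O(1).$$
By (A1.1), $\max_p|g_p^\alpha(t)|\ge\frac1{20}\log N$ for large $N$. This holds for at least $\lfloor q/16\rfloor q/2\ge Q/40$ values of $t$. ∎

## A2. Proofs of Section 4

We use two results from Ledoux and Talagrand (1991, Theorems 3.15 and 6.20). The Sudakov–Fernique inequality states that a centred Gaussian process with smaller increment variances than another has a smaller expected supremum. The Hoffmann-Jørgensen inequality implies that, for finitely many independent symmetric variables $\xi_s$ in a Banach space with $\|\xi_s\|\le b$,
$$\Big(\mathbb E\Big\|\sum_s\xi_s\Big\|^8\Big)^{1/8}\le C\Big(\mathbb E\Big\|\sum_s\xi_s\Big\|+b\Big).\tag{A2.1}$$
Below, $\epsilon_s$ are independent random signs. The next lemma rests on a standard Gaussian comparison (compare Maurer, 2016).

**Lemma A2.1.** *Consider finitely many vectors $x_{s,i}\in H$ and finite integer intervals $K_{s,i}$. Suppose that, for each $s$, every integer belongs to at most $L_s$ of the $K_{s,i}$. Then*
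$$\mathbb E\max_p\Big\|\sum_s\epsilon_s\sum_ix_{s,i}1_{K_{s,i}}(p)\Big\|\le C\Big(\sum_sL_s\sum_i\|x_{s,i}\|^2\Big)^{1/2}.$$

*Proof.* At the cost of a constant, replace $\epsilon_s$ by standard normal variables $g_s$. For $\|u\|\le1$, put $\alpha_{s,i}(p,u)=\operatorname{Re}\langle x_{s,i},u\rangle1_{K_{s,i}}(p)$. Between two values of $(p,u)$, at most $2L_s$ of these numbers change for each $s$. By the Cauchy–Schwarz and Sudakov–Fernique inequalities,
$$\mathbb E\sup_{p,u}\sum_sg_s\sum_i\alpha_{s,i}(p,u)\le\mathbb E\max_p\Big\|\sum_{s,i}\sqrt{2L_s}\,g_{s,i}x_{s,i}1_{K_{s,i}}(p)\Big\|,$$
with independent standard normal $g_{s,i}$. Now write $1_K(p)=1\{\min K\le p\}-1\{\max K<p\}$. After sorting by the relevant endpoint, each of the two resulting sums is a partial sum of independent centred vectors. Doob's inequality completes the proof. ∎

*Proof of Proposition 4.2.* Since the $t_s$ are distinct, every measurable map $x$ into $\ell^2(\mathbb Z;H)$ satisfies
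$$\sum_s\mathbb E\|x(w_s)(t_s)\|^2\le\mathbb E\|x(w)\|^2.\tag{A2.2}$$
In particular, the series $\Xi_p$ converges in mean square. Assume $\|w\|_\Phi=1$, so that $\mathbb E\|w\|^2\le1$. By Fatou's lemma and symmetrization, it suffices to bound
$$\mathbb E\max_{p\le P}\Big\|\sum_s\epsilon_s(\mathbf P_pw_s)(t_s)\Big\|$$
by an absolute constant, for finite $P$ and finitely many $s$.

*Step 1: decomposition.* We split each $w$ dyadically according to its own energy, as in Christ and Kiselev (2001). For $w\ne0$, put $b_p=\|\mathbf P_pw\|^2/\|w\|^2$. Let $y:[0,1]\to\ell^2(\mathbb Z;H)$ be piecewise linear, with $y(0)=0$, $y(b_p)=\mathbf P_pw$ and $y(1)=w$. Its linear pieces are orthogonal, so
$$\|y(b)-y(b')\|^2\le|b-b'|\,\|w\|^2.$$
Put $y_\ell(p)=y(2^{-\ell}\lfloor2^\ell b_p\rfloor)$ for $\ell\ge0$, $y_{-1}=0$, and $\Delta_\ell(w,p)=y_\ell(p)-y_{\ell-1}(p)$. For $w=0$, put $\Delta_\ell=0$. Then
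$$\mathbf P_pw=\sum_{\ell\ge0}\Delta_\ell(w,p),\qquad\|\Delta_\ell(w,p)\|^2\le2^{-\ell}\|w\|^2 .$$
As a function of $p$, $\Delta_\ell(w,p)$ is constant on each of the at most $2^\ell+1$ intervals on which $\lfloor2^\ell b_p\rfloor$ is constant. Call level $\ell$ *coarse* for $w$ if $2^{\ell/4}<\|w\|$, and *fine* otherwise.

*Step 2: the coarse levels.* Their number is $L(w)\le C\log(e+\|w\|^2)$. At each level, the squared norms of the values on the intervals sum to at most $2\|w\|^2$. Condition on the $w_s$ and apply Lemma A2.1 to all coarse levels together, with $L_s=L(w_s)$. By Jensen's inequality and (A2.2), their contribution is at most
$$C\big(\mathbb E\,L(w)^2\|w\|^2\big)^{1/2}\le C .$$

*Step 3: the fine levels.* Fix $\ell$ and put
$$\xi_s(p)=\epsilon_s\Delta_\ell(w_s,p)(t_s)\,1\{\|w_s\|\le2^{\ell/4}\},$$
so that $\|\xi_s(p)\|\le2^{-\ell/4}$. Divide $\{1,\dots,P\}$ into at most $2^\ell+1$ deterministic intervals according to the value of $\lfloor2^\ell\,\mathbb E\|\mathbf P_pw\|^2\rfloor$.

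Such an interval $I=[p_1,p_2]$ meets at most $2+2^\ell(b_{p_2}-b_{p_1})$ of the intervals from Step 1. Furthermore, $\mathbb E\|w\|^2(b_{p_2}-b_{p_1})\le2^{-\ell}$. Lemma A2.1 with $L_s=1$ and (A2.2) therefore give
$$\mathbb E\max_{p\in I}\Big\|\sum_s\xi_s(p)\Big\|\le C(3\cdot2^{-\ell})^{1/2}.$$
By (A2.1), this maximum has $L^8$ norm at most $C2^{-\ell/4}$. Summing eighth powers over $I$, we find
$$\mathbb E\max_{p\le P}\Big\|\sum_s\xi_s(p)\Big\|\le C2^{\ell/8}2^{-\ell/4}.$$
This is summable in $\ell$, which proves the first assertion.

For the second, let $\mathbf P_\infty$ be the strong limit of $\mathbf P_p$. Apply the first assertion to $(\mathbf P_\infty-\mathbf P_k)w$, whose $\Phi$-norm tends to zero by dominated convergence. ∎

*Proof of Lemma 4.4.* For $\tau=(\tau_1,\dots,\tau_n)\in\mathbb F_3^n$, let $\operatorname{sg}(\tau)\in\{\pm1\}$ be its last nonzero digit, with $\operatorname{sg}(0)=0$. This function takes the role played by the sign of $\tau$ in Appendix A1. We first approximate it by a determinant, in the spirit of Valiant (1979).

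*Step 1: the determinant.* Let $k=\lceil2\log_3n\rceil$. Introduce a further digit $\tau_0$, and put $\tau_i=0$ for $i>n$. For $1\le\ell\le n$, form a matrix of size $2k+2$ as the sum of $\tau_0I$ and a weighted cyclic shift with weights
$$\tau_\ell,\qquad \tau_\ell-\tau_0,\qquad \tau_0\pm\tau_i\quad(\ell<i\le\ell+k).$$
Its determinant is
$$\tau_0^{2k+2}-\tau_\ell(\tau_\ell-\tau_0)\prod_{\ell<i\le\ell+k}(\tau_0^2-\tau_i^2).$$
For $\tau_0\ne0$, this equals $-1$ if $\tau_\ell=-\tau_0$ and the next $k$ digits vanish. It equals $1$ otherwise.

Let $J(\tau_0,\tau)=\sum_{i=0}^n\tau_iJ_i$ be the block diagonal matrix formed by these $n$ blocks and a $1\times1$ block $\tau_0$. The matrices $J_0,\dots,J_n$ are linearly independent. Put
$$m(\tau)=\#\{\tau_0\in\mathbb F_3:\det J(\tau_0,\tau)=1\}\in\{0,1,2\}.$$
Then
$$m(\tau)=1+\operatorname{sg}(\tau),\tag{A2.3}$$
unless $\tau$ has a run of $k$ zeros before its last nonzero digit.

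*Step 2: the group.* Let $q$ be the least odd power of $3$ with $q\ge2n+3$, so that $-1$ is not a square in $\mathbb F_q$. Let $\mathcal A$ be the algebra of all matrices over $\mathbb F_q$ with the block structure of $J$, and take the additive group $G=\mathcal A\times\mathcal A$. Its order is non-decreasing in $n$, and $\log|G|\le Cn\log^3n$.

Write $\operatorname{Tr}$ for the matrix trace followed by the field trace to $\mathbb F_3$, and put $\psi(z)=\mathrm e(z/3)$. The characters of $G$ are
$$\chi_{b,s}(x,y)=\psi\big(\operatorname{Tr}(bx+sy)\big),\qquad b,s\in\mathcal A.$$
Let $\Sigma\subset\mathcal A$ consist of the matrices whose determinant is a nonzero square. A random block is singular with probability at most $1/(q-1)$, so $|\Sigma|\ge|\mathcal A|/4$.

For $d\in\mathbb F_3^n$, put $d_0=0$ and
$$F_d=\{(b,s):s\in\Sigma,\ \operatorname{Tr}(bs^{-1}J_i)=d_i\text{ for }0\le i\le n\}.$$
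Enumerate the characters by running through the sets $F_d$ in lexicographic order, with digits $0<1<2$. The remaining characters come last.

*Step 3: the partial sums.* Fix $x\in\Sigma$ and put $c_i=-\operatorname{Tr}(J_ix^{-1}y)$. As $y$ varies, $(c_0,c)$ is uniformly distributed on $\mathbb F_3^{n+1}$. Suppose that $c_0=0$.

Expand the constraints defining $F_d$ in the characters of $\mathbb F_3^{n+1}$. Summation over $b$ then forces $s=J(\tau_0,\tau)x^{-1}$, and this matrix lies in $\Sigma$ exactly when $\det J(\tau_0,\tau)=1$. Hence
$$\sum_{(b,s)\in F_d}\chi_{b,s}(x,y)=\frac{|\mathcal A|}{3^{n+1}}\sum_\tau m(\tau)\,\psi\big(\tau\cdot(d-c)\big).$$

Now sum over $d<c$. This set is a disjoint union of at most $2n$ cylinders, given by $d_i=c_i$ for $i<\ell$ and $d_\ell=a<c_\ell$. Such a cylinder contributes
$$\frac{|\mathcal A|}3\,\mathbb E\big[m(\tau)\psi(\tau_\ell(a-c_\ell))\big],$$
where $\tau_1,\dots,\tau_\ell$ are uniform and the other digits are zero.

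The identity (A2.3) fails with probability at most $n3^{-k}\le1/n$. Replacing $m$ by $1+\operatorname{sg}$ thus changes the expectation by at most $2/n$. Since $\operatorname{sg}$ is odd, the expectation becomes $\frac13(\psi(a-c_\ell)-\psi(c_\ell-a))$. Its sum over $a<c_\ell$ is $-i/\sqrt3$ if $c_\ell=1$, and zero otherwise. Consequently,
$$\Big|\sum_{d<c}\ \sum_{(b,s)\in F_d}\chi_{b,s}(x,y)\Big|\ge\frac{|\mathcal A|}3\Big(\frac{\#\{\ell:c_\ell=1\}}{\sqrt3}-4\Big).$$
For large $n$, at least half of all $c$ have $n/4$ or more digits equal to one. The right-hand side then exceeds $n|\mathcal A|/25=n|G|^{1/2}/25$. The points $(x,y)$ concerned form a proportion of at least $\frac14\cdot\frac13\cdot\frac12$ of $G$. ∎

## References

Brillinger, D. R. (1981). *Time Series: Data Analysis and Theory*. Holden-Day.

Christ, M. and Kiselev, A. (2001). Maximal functions associated to filtrations. *J. Funct. Anal.* 179, 409–425.

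van Delft, A. and Eichler, M. (2020). A note on Herglotz's theorem for time series on function spaces. *Stochastic Process. Appl.* 130. arXiv:1801.04262.

Demeter, C. (2010). Singular integrals along $N$ directions in $\mathbb R^2$. *Proc. Amer. Math. Soc.* 138, 4433–4442.

Durand, A. and Roueff, F. (2021). Weakly stationary stochastic processes valued in a separable Hilbert space: Gramian-Cramér representations and applications. arXiv:1910.08491.

Hörmann, S., Kidziński, Ł. and Hallin, M. (2015). Dynamic functional principal components. *J. R. Stat. Soc. Ser. B* 77, 319–348.

Hörmann, S. and Kokoszka, P. (2010). Weakly dependent functional data. *Ann. Statist.* 38, 1845–1884.

Karagulyan, G. A. (2020). On Weyl multipliers of the rearranged trigonometric system. arXiv:2004.01003.

Kashin, B. S. and Saakyan, A. A. (1989). *Orthogonal Series*. American Mathematical Society.

Körner, T. W. (1996). Divergence of decreasing rearranged Fourier series. *Ann. of Math.* 144, 167–180.

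Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, 3–17. Springer.

Paley, R. E. A. C. (1932). A theorem on characters. *J. London Math. Soc.* 7, 28–32.

Panaretos, V. M. and Tavakoli, S. (2013). Cramér–Karhunen–Loève representation and harmonic principal component analysis of functional time series. *Stochastic Process. Appl.* 123, 2779–2807.

Tandori, K. (1957). Über die orthogonalen Funktionen I. *Acta Sci. Math. (Szeged)* 18, 57–130.

Valiant, L. G. (1979). Completeness classes in algebra. In *Proc. 11th ACM Symposium on Theory of Computing*, 249–261.
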